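\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lm}{L_{\min}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\title{Symmetry and the Linear Complexity Profile of Periodic Binary Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the standard number-theoretic binary sequences, the correlation measure gives lower bounds on the linear complexity profile of about the square root of the period at best, and often only logarithmic ones. We give a method based on symmetry instead. Suppose that a $T$-periodic sequence has a group of multipliers whose nonzero orbits meet every interval of length $\Delta$. Then every segment of length $N\le T$ has linear complexity at least $\min\{L^*,N(N-\Delta)/(4T)\}$, where $L^*$ is the linear complexity of the whole sequence, minimized over its value at the multiples of $T$.

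For segments covering a fixed fraction of a long period, this gives the optimal order of magnitude for the Legendre and Hall sequences, for the two-prime generator with primes of similar size, and for the Fermat quotient threshold sequence of a non-Wieferich prime. For such segments, variants give the optimal order for Sidelnikov sequences and $T^{1-o(1)}$ for the logarithm threshold sequence. We also prove that the linear complexity of every binary Sidelnikov sequence is at least half its period.
\end{abstract}

\section{Introduction}

Let $\cS=(s_n)_{n\in\Z}$ be a $T$-periodic sequence over $\F_2$. The \emph{linear complexity of the segment} $s_M,\ldots,s_{M+N-1}$, written $L(\cS;M,N)$, is the least order $L\ge0$ of a recurrence
$$
s_{n+L}=c_{L-1}s_{n+L-1}+\ldots+c_0s_n,\qquad M\le n<M+N-L,
$$
with coefficients in $\F_2$. The choice $M=0$ gives the \emph{$N$th linear complexity} $L(\cS,N)$, and any $N\ge2T$ gives the \emph{linear complexity} $L(\cS)$. A keystream may start anywhere in the period, so we study
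$$
\Lm(\cS,N)=\min_{M\in\Z}L(\cS;M,N)\le L(\cS,N)\le N.
$$

The value $L(\cS)$ is known for many number-theoretic sequences, but it says little about parts of a period. Massey's work~\cite{Massey} gives
\begin{equation}\label{eq:massey}
\Lm(\cS,N)\ge\min\{L(\cS),\,N+1-L(\cS)\},
\end{equation}
which is empty for $N<L(\cS)$.

For shorter segments, the usual tool is the \emph{correlation measure of order $k$} of Mauduit and S\'ark\"ozy~\cite{MS},
$$
C_k(\cS,N)=\max_{U,D}\left|\sum_{n=0}^{U-1}(-1)^{s_{n+d_1}+\ldots+s_{n+d_k}}\right|,
$$
where $D=(d_1,\ldots,d_k)$ and $0\le d_1<\ldots<d_k\le N-U$. Brandst\"atter and Winterhof~\cite{BW} related it to $L(\cS,N)$. Chen, G\'omez, G\'omez-P\'erez and Tirkel~\cite[Corollary~4]{CGGT} sharpened their relation: if $2\le K^2<N$ and $C_k(\cS,N)<N/2$ for all $k\le K$, then
\begin{equation}\label{eq:cggt}
L(\cS,N)\gg K\log N.
\end{equation}

The limitation of~\eqref{eq:cggt} is the available range of $K$. Weil's bound allows $K$ up to about $N/\sqrt T$ for the Legendre and Sidelnikov sequences, so the result stops at $T^{1/2+o(1)}$. For Hall's sextic sequence, the bound obtained in~\cite{CGGT} is $(\log N)^2$. For the threshold sequences of Fermat quotients and of discrete logarithms it is $\log N$. A random sequence has $N$th linear complexity close to $N/2$.

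Winterhof~\cite{W} singles out this gap for the Legendre sequence. Gr\"unberger and Winterhof~\cite{GW} closed it for initial segments when the period satisfies $p\equiv\pm3\pmod8$, using $s_{2n}=s_n+1$. For $p\equiv\pm1\pmod 8$ their bound is of order $N\log p/\sqrt p$.

In this work, we transfer lower bounds from the whole sequence to all of its segments. Call a unit $h$ modulo $T$ a \emph{multiplier} of $\cS$ if $s_{hn}=s_n$ for all $n$. A group $H$ of multipliers is \emph{$\Delta$-dense} if, for each $x\not\equiv0\pmod T$, every interval of at least $\Delta$ consecutive integers meets the orbit $Hx$ modulo $T$. Let $\cS'$ be obtained from $\cS$ by complementing the terms whose index is a multiple of $T$, and put
$$
L^*(\cS)=\min\{L(\cS),L(\cS')\}.
$$
Theorem~\ref{thm:main} states that a $\Delta$-dense group of multipliers forces
$$
\Lm(\cS,N)\ge\min\left\{L^*(\cS),\,\frac{N(N-\Delta)}{4T}\right\},\qquad 1\le N\le T.
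$$
If $\Delta=o(T)$ and $L^*(\cS)\gg T$, every segment covering a fixed fraction of a long period therefore has linear complexity of order $N$. No correlation estimate is needed. In particular, the theorem applies to the two-prime generator, whose correlation measure of order $4$ is large~\cite{W}.

Section~\ref{sec:app} gives the applications, which are collected in Table~\ref{tab:compare}. It also treats two families by variants of the method: Sidelnikov sequences, through the affine group, and the logarithm threshold sequence, through approximate multipliers. For Sidelnikov sequences we first prove $L(\cS)\ge T/2$. The best earlier bounds known to us that hold for all of these sequences have size $T^{1/2+o(1)}$.

The starting point is the triangular matrix behind~\eqref{eq:massey}, which appears where a recurrence first fails. The new step is to choose a large principal submatrix that a symmetry carries back into the range where the recurrence holds. It is chosen by averaging. Averaging of this kind has been used for other generators, see e.g.~\cite[Lemma~3]{MeraiW}.

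We write $\ee(z)=\exp(2\pi iz)$. All ranks are taken over $\F_2$, and all intervals are intervals of integers.

\section{Multipliers and segments}

We begin with a standard fact.

\begin{lemma}\label{lem:rank}
Let $(u_n)_{n\ge M}$ satisfy a linear recurrence of order $L$. If the integers $x_1,\ldots,x_r$ and $y_1,\ldots,y_r$ satisfy $x_i-y_j\ge M$ for all $i,j$, then the matrix $(u_{x_i-y_j})$ has rank at most $L$.
\end{lemma}
\begin{proof}
Put $y=\max_jy_j$. Row $i$ consists of the terms of $(u_{x_i-y+n})_{n\ge0}$ at the positions $n=y-y_j$. All these sequences lie in the $L$-dimensional space of solutions of the recurrence.
\end{proof}

The next lemma says that a segment of small linear complexity produces both matrices of small rank and matrices of large rank.

\begin{lemma}\label{lem:jump}
Let $1\le N\le T$, and suppose that $L=\Lm(\cS,N)<L^*(\cS)$. There are a sequence $(t_n)\in\{\cS,\cS'\}$ and an integer $n_0\not\equiv0\pmod T$ with the following properties, where $I=[n_0-N,n_0-1]$.
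\begin{enumerate}
\item[(a)] If $x_i-y_j\in I$ for all $i,j$, the matrix $(t_{x_i-y_j})$ has rank at most $L$.
\item[(b)] If $0\le a_1<\ldots<a_r\le N$, the matrix $(t_{n_0+a_i-a_j})$ has rank at least $r-L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $M$ with $L(\cS;M,N)=L$. Continue this segment by its recurrence to a sequence $(u_n)_{n\ge M}$.

Suppose that $u_n=s_n$ for all $n\ge M$ with $T\nmid n$. If $u_{kT}$ is constant for large $k$, then $(u_n)$ eventually coincides with $\cS$ or $\cS'$, and periodicity gives $L\ge L^*(\cS)$. Otherwise the sequence $(u_{n+T}+u_n)$, which satisfies the same recurrence, contains $T-1$ zeros followed by a one. This gives $L\ge T\ge L^*(\cS)$. Both cases contradict the hypothesis.

Hence there is a least $n_0\ge M$ with $T\nmid n_0$ and $u_{n_0}\ne s_{n_0}$, and $n_0\ge M+N$. The interval $I$ contains at most one multiple of $T$. So one of $\cS$ and $\cS'$, which we call $(t_n)$, satisfies
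$$
t_n=u_n\quad\mbox{for }n\in I,\qquad t_{n_0}\ne u_{n_0}.
$$
Part (a) now follows from Lemma~\ref{lem:rank}.

For (b), consider the matrix $(t_{n_0+a_i-a_j}+u_{n_0+a_i-a_j})$. Its diagonal entries are ones. Its entries with $i<j$ vanish, because then $n_0+a_i-a_j\in I$. It therefore has rank $r$, while $(u_{n_0+a_i-a_j})$ has rank at most $L$ by Lemma~\ref{lem:rank}.
\end{proof}

A multiplier lets us find a matrix of both kinds at once.

\begin{theorem}\label{thm:main}
Let $\cS$ be a $T$-periodic binary sequence with a $\Delta$-dense group of multipliers $H$, where $\Delta\ge1$. For $1\le N\le T$,
$$
\Lm(\cS,N)\ge\min\left\{L^*(\cS),\,\frac{N(N-\Delta)}{4T}\right\}.
$$
\end{theorem}
\begin{proof}
We may assume that $N\ge\Delta$ and $L=\Lm(\cS,N)<L^*(\cS)$. Take $(t_n)$, $n_0$ and $I$ from Lemma~\ref{lem:jump}. The elements of $H$ are multipliers of $(t_n)$ as well.

Put $R=\lfloor(N-\Delta)/2\rfloor$. Removing $R$ integers from each end of $I$ leaves at least $\Delta$ integers. Since $n_0\not\equiv0\pmod T$, there are $h\in H$ and an integer $m$ with
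$$
m\equiv hn_0\pmod T,\qquad [m-R,m+R]\subseteq I.
$$
For each $a\in[0,N]$, exactly $R+1$ residues $z$ satisfy $(ha-z)\bmod T\in[0,R]$. Hence some $z$ satisfies this for
$$
r\ge\frac{(N+1)(R+1)}{T}\ge\frac{N(N-\Delta)}{2T}
$$
values $a_1<\ldots<a_r$. Put $b_i=(ha_i-z)\bmod T$. For all $i,j$ we have
$$
t_{n_0+a_i-a_j}=t_{h(n_0+a_i-a_j)}=t_{m+b_i-b_j},\qquad m+b_i-b_j\in I.
$$
The matrix with these entries has rank at least $r-L$ by Lemma~\ref{lem:jump}(b), and at most $L$ by Lemma~\ref{lem:jump}(a). Thus $L\ge r/2$.
\end{proof}

One cannot replace $L^*(\cS)$ by $L(\cS)$. The indicator of the multiples of a prime $T$ has every unit as a multiplier and linear complexity $T$, yet it contains $T-1$ consecutive zeros.

To apply the theorem we need to bound $\Delta$ and $L^*(\cS)$. For $\Delta$ we use a well-known counting argument.

\begin{lemma}\label{lem:dense}
Let $z_1,\ldots,z_K$ be integers such that $|\sum_{k=1}^K\ee(az_k/T)|\le B$ for all $a\not\equiv0\pmod T$. Every interval of at least $2BT/K+1$ integers contains a number congruent to some $z_k$ modulo $T$.
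\end{lemma}
\begin{proof}
We may assume $B<K$, so that $D=\lfloor BT/K\rfloor+1\le T$. The interval contains $[M,M+2D-2]$ for some $M$. By orthogonality and Parseval's identity, the number of solutions of $z_k\equiv M+i+j\pmod T$ with $0\le i,j<D$ is at least
$$
\frac{KD^2}{T}-\frac BT\sum_{a=0}^{T-1}\left|\sum_{j=0}^{D-1}\ee(aj/T)\right|^2=\frac{KD^2}{T}-BD>0.\qedhere
$$
\end{proof}

For prime periods, a small group is already enough. Bourgain, Glibichuk and Konyagin~\cite{BGK} proved that a subgroup $H\subseteq\F_p^*$ with $|H|\ge p^\varepsilon$ admits $B=|H|p^{-\eta_0}$, for some $\eta_0=\eta_0(\varepsilon)>0$ and all large $p$. Thus Theorem~\ref{thm:main} applies, with $\Delta=2p^{1-\eta_0}+1$, to every sequence of large prime period $p$ that has at least $p^\varepsilon$ multipliers.

For $L^*(\cS)$ we use Blahut's theorem~\cite{Blahut}. Let $T$ be odd and let $\beta\in\overline{\F}_2$ have order $T$. The linear complexity of a $T$-periodic sequence $(t_n)$ is the number of residues $a$ with
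$$
\widehat t(a)=\sum_{n=0}^{T-1}t_n\beta^{an}\ne0.
$$
This set of residues is closed under multiplication by $2$ and by the multipliers of $(t_n)$.

\section{Some applications}\label{sec:app}

\textbf{Hall's sextic residue sequence and the Legendre sequence}.
A sequence of odd prime period $p$ is \emph{cyclotomic of order $\kappa$} if it is constant on each coset of the subgroup $H\subseteq\F_p^*$ of index $\kappa$. The Legendre sequence has order $2$. Hall's sequence is the indicator of a union of three cosets of order $6$. Its correlation measure was estimated in~\cite{AW}.

\begin{cor}\label{cor:cyc}
Let $\cS$ be cyclotomic of order $\kappa$ and period $p$, and not constant on $\F_p^*$. For $1\le N\le p$,
$$
\Lm(\cS,N)\ge\min\left\{\frac{p-1}{\kappa},\,\frac{N(N-4\kappa\sqrt p)}{4p}\right\}.
$$
\end{cor}
\begin{proof}
The bound for Gauss sums gives $|\sum_{h\in H}\ee(ah/p)|\le\sqrt p$ for $p\nmid a$. By Lemma~\ref{lem:dense}, $H$ is $4\kappa\sqrt p$-dense. A sequence $(t_n)\in\{\cS,\cS'\}$ is not constant, so $\widehat t(a)\ne0$ for some $a\not\equiv0\pmod p$. Hence $L^*(\cS)\ge|H|$, and Theorem~\ref{thm:main} applies.
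\end{proof}

For fixed $\kappa$ and $8\kappa\sqrt p\le N\le p$, the bound is of order $N^2/p$, wherever the segment starts.

\medskip
\textbf{Fermat quotient threshold sequence}.
Let $p$ be an odd prime. For $p\nmid n$, let $q_p(n)\in[0,p-1]$ be the residue of $(n^{p-1}-1)/p$ modulo $p$. For $p\mid n$, put $q_p(n)=0$. The sequence $\mathcal E=(e_n)$ has $e_n=1$ exactly when $q_p(n)>p/2$, and its period is $p^2$, see~\cite{COW}. For $p\nmid mn$ we have
\begin{equation}\label{eq:fermat}
q_p(mn)\equiv q_p(m)+q_p(n),\qquad q_p(n+kp)\equiv q_p(n)-kn^{-1}\pmod p.
\end{equation}
Chen and Du~\cite{CD} determined $L(\mathcal E)$ when $2^{p-1}\not\equiv1\pmod{p^2}$. The only primes known to violate this condition are the Wieferich primes $1093$ and $3511$.

\begin{cor}\label{cor:fermat}
There is an absolute constant $C$ such that, if $2^{p-1}\not\equiv1\pmod{p^2}$ and $1\le N\le p^2$, then
$$
\Lm(\mathcal E,N)\ge\frac{N(N-Cp^{15/8})}{4p^2}.
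$$
Moreover, $\Lm(\mathcal E,N)\ge N/(9p)$ for every odd prime $p$ and $12p\le N\le p^2$.
\end{cor}
\begin{proof}
By~\eqref{eq:fermat}, the kernel $H=\{n^p\bmod p^2:1\le n<p\}$ of $q_p$ consists of multipliers. It has index $p$ in the group of units, and it maps onto $\F_p^*$. Heath-Brown and Konyagin~\cite{HBK} proved that
$$
\sum_{h\in H}\ee(ah/p^2)\ll p^{7/8}\qquad\mbox{for }p\nmid a.
$$
If $a$ is a nonzero multiple of $p$ modulo $p^2$, the sum equals $-1$. By Lemma~\ref{lem:dense}, the orbit of each unit meets every interval of at least $Cp^{15/8}$ integers. The nonzero multiples of $p$ form a single orbit, which meets every interval of $2p$ integers. So $H$ is $Cp^{15/8}$-dense, taking $C\ge2$.

Let $(t_n)\in\{\mathcal E,\mathcal E'\}$. It is not $p$-periodic, since $t_1=0$ and $t_{1+p}=1$. Hence $\widehat t(a)\ne0$ for some unit $a$. As $2\notin H$, the group $H$ together with $2$ generates all the units. Thus $L^*(\mathcal E)\ge p^2-p\ge p^2/4$, and Theorem~\ref{thm:main} gives the first bound.

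The second bound is elementary. Put $K=\lfloor N/p\rfloor$ and $m=\lceil3p/K\rceil$, so that $m\le4p/K\le(p-1)/2$. Choose $n$ with $-n^{-1}\equiv m\pmod p$. A segment of length $N$ contains $K$ consecutive terms of $(e_{n+kp})_k$. By~\eqref{eq:fermat}, their Fermat quotients are the residues of an arithmetic progression with difference $m$. Its span is $(K-1)m\ge2p$, so it crosses a whole interval $[jp,(j+1)p]$. The $K$ terms therefore contain $\rho=\lfloor p/(2m)\rfloor$ zeros followed by a one, say at the index $n_0$.

Let $(u_n)$ continue the segment by its shortest recurrence. The matrix $(u_{n_0+(i-j)p})_{0\le i,j\le\rho}$ is triangular with ones on the diagonal. By Lemma~\ref{lem:rank}, the order of the recurrence is at least $\rho+1>K/8\ge N/(9p)$.
\end{proof}

\textbf{Two-prime generator}.
Let $p<q$ be odd primes. The sequence $\mathcal W=(w_n)$ of period $T=pq$ satisfies $(-1)^{w_n}=\left(\frac np\right)\left(\frac nq\right)$ on the units. It is constant on the nonzero multiples of $p$ modulo $T$, and also on those of $q$.

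\begin{cor}\label{cor:two}
For $1\le N\le pq$, we have $\Lm(\mathcal W,N)\ge N(N-8q)/(4pq)$.
\end{cor}
\begin{proof}
Let $H$ be the kernel of the Jacobi symbol, so $|H|=(p-1)(q-1)/2\ge4T/15$. For $a\not\equiv0\pmod T$, the sum $\sum_{h\in H}\ee(ah/T)$ is the mean of a Ramanujan sum and a Gauss sum, both of absolute value at most $q$. Lemma~\ref{lem:dense} shows that the orbit of each unit meets every interval of $8q$ integers. The other nonzero orbits are the nonzero multiples of $p$ and those of $q$. Hence $H$ is $8q$-dense.

Let $(t_n)\in\{\mathcal W,\mathcal W'\}$, and write it as $t(x,y)$ with $x=n\bmod p$ and $y=n\bmod q$. If $\widehat t$ vanished on all units, $t(x,y)$ would be a function of $x$ plus a function of $y$. For a nonresidue $x$ modulo $p$, the sum $t(1,y)+t(x,y)$ would then be independent of $y$. But it is $0$ for $y=0$ and $1$ for $y=1$. Hence $L^*(\mathcal W)\ge|H|\ge T/4$, and Theorem~\ref{thm:main} applies.
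\end{proof}

\textbf{Sidelnikov sequences}.
Let $q$ be an odd prime power and $g$ a primitive element of $\F_q$. Define $\ell:\F_q\to\F_2$ by $\ell(x)=1$ for nonsquares and $\ell(x)=0$ otherwise. The Sidelnikov, or Sidelnikov--Lempel--Cohn--Eastman, sequence has period $T=q-1$ and terms $\ell(1+g^n)$. We shift it by half a period and use
$$
s_n=\ell(1-g^n).
$$
Its linear complexity has been determined for special families~\cite{KP,MW}. The general problem is open, see~\cite{AM,ZY}, and the general lower bounds in~\cite{MW,BW} are of size $q^{1/2+o(1)}$.

For $(t_n)\in\{\cS,\cS'\}$, define a matrix $A$ indexed by $\F_q^*$ by $A(g^a,g^b)=t_{a-b}$. Then
\begin{equation}\label{eq:A}
A(x,x)=t_0,\qquad A(x,y)=\ell(y-x)+\ell(y)\quad\mbox{for }x\ne y.
\end{equation}
The following proof uses the classical idempotent of the quadratic residue codes~\cite[Chapter~16]{MWS}.

\begin{theorem}\label{thm:sidglobal}
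For every odd prime power $q$, the Sidelnikov sequence satisfies
$$
L(\cS)\ge L^*(\cS)\ge\frac{q-1}{2}.
$$
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:rank}, it is enough to show that $A$ has rank at least $(q-1)/2$ for both choices of $(t_n)$.

Let $V$ be the $\F_2$-space with basis $v_x$, $x\in\F_q$, and put $\mathbf 1=\sum_xv_x$. Let $\mathcal N$ be the set of nonsquares, and define a linear map $P$ by
$$
Pv_y=\sum_{x\in\F_q}\ell(y-x)v_x=\sum_{a\in\mathcal N}v_{y-a}.
$$
By~\eqref{eq:A}, column $y$ of $A$, extended by a zero at $x=0$, is the vector
$$
Pv_y+(\ell(y)+t_0)v_y+\ell(y)\mathbf 1.
$$
As $P\mathbf 1$ is a multiple of $\mathbf 1$, we may pass to $W=V/\langle\mathbf 1\rangle$, which has dimension $q-1$. For $i\in\F_2$, put $Y_i=\{y\in\F_q^*:\ell(y)+t_0=i\}$, so that $|Y_i|=(q-1)/2$. Let $W_i\subseteq W$ be spanned by the vectors $(P+i)v_y$ with $y\in Y_i$. The rank of $A$ is at least $\dim(W_0+W_1)$.

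In characteristic $2$ we have $P^2v_y=\sum_{a\in\mathcal N}v_{y-2a}$. There are two cases.

If $2$ is a nonsquare in $\F_q$, then $(P^2+P)v_y=v_y+\mathbf 1$, so $P$ is invertible on $W$. The vectors $v_y$ with $y\in Y_0$ are independent in $W$, and hence $\dim W_0=(q-1)/2$.

If $2$ is a square, then $P^2=P$, and so $W=PW\oplus(P+1)W$. Fix $i$, and choose $Z\subseteq\F_q$ such that the vectors $(P+i)v_y$ with $y\in Z$ form a basis of $(P+i)W$. Translations of $\F_q$ commute with $P$, so every translate of $Z$ has the same property. By averaging, some translate meets $Y_i$ in at least $|Z||Y_i|/q$ points. Thus
$$
\dim W_i\ge\frac{q-1}{2q}\dim(P+i)W.
$$
Since $W_i\subseteq(P+i)W$, the sum $W_0+W_1$ is direct, and
$$
\dim(W_0+W_1)\ge\frac{(q-1)^2}{2q}>\frac{q-1}{2}-1.
$$
The dimension is an integer, which gives the result.
\end{proof}

For segments, the affine group takes the place of the multipliers.

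\begin{theorem}\label{thm:sidlocal}
For $2\le N\le q-1$, the Sidelnikov sequence satisfies
$$
\Lm(\cS,N)\ge\frac{(N-1)^3}{32q^2}-\frac12.
$$
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:sidglobal}, we may assume $L=\Lm(\cS,N)<L^*(\cS)$. Take $(t_n)$, $n_0$ and $I$ from Lemma~\ref{lem:jump}, and put $R=\lfloor(N-2)/4\rfloor$. The interval $I$ contains at most one multiple of $T$, so it has a subinterval $[m-R,m+R]$ containing none. The sets
$$
X=\{g^{m+b}:0\le b\le R\},\qquad Y=\{g^b:0\le b\le R\}
$$
are then disjoint, and each has $R+1\ge(N-1)/4$ elements.

The $q(q-1)$ maps $\gamma(x)=\lambda x+\mu$ with $\lambda\ne0$ act sharply transitively on ordered pairs of distinct elements of $\F_q$. For each $a\in[0,N]$ we have $g^{n_0+a}\ne g^a$, so exactly $(R+1)^2$ maps send $(g^{n_0+a},g^a)$ into $X\times Y$. Hence one map $\gamma$ does so for
$$
r\ge\frac{(N+1)(R+1)^2}{q(q-1)}\ge\frac{(N-1)^3}{16q^2}
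$$
values $a_1<\ldots<a_r$. Put $x_i=g^{n_0+a_i}$ and $y_j=g^{a_j}$.

The matrix $(A(x_i,y_j))$ has rank at least $r-L$ by Lemma~\ref{lem:jump}(b). The matrix $(A(\gamma x_i,\gamma y_j))$ has rank at most $L$ by Lemma~\ref{lem:jump}(a). Since $X$ and $Y$ are disjoint, $x_i\ne y_j$ for all $i,j$, and~\eqref{eq:A} gives
$$
A(\gamma x_i,\gamma y_j)+A(x_i,y_j)=\ell(\lambda)+\ell(y_j)+\ell(\gamma y_j).
$$
This does not depend on $i$, so the two matrices differ by a matrix of rank at most one. Therefore $r\le2L+1$.
\end{proof}

\textbf{Logarithm threshold sequence}.
Let $g$ be a primitive root modulo an odd prime $p$. The $p$-periodic sequence $\mathcal D=(d_n)$ has $d_n=1$ if $n\equiv g^j\pmod p$ with $(p-1)/2\le j<p-1$, and $d_n=0$ otherwise. Multiplication by a small power of $g$ changes only a few terms. Here we use those few terms in place of the point $n_0$.

\begin{theorem}\label{thm:log}
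For each $\varepsilon\in(0,1/2)$ there is $\eta>0$ such that the following hold for all sufficiently large $p$ and all primitive roots $g$.
\begin{enumerate}
\item[(i)] If $p^{1-\eta}\le N\le p$, then $\Lm(\mathcal D,N)\ge p^{1-\varepsilon}$.
\item[(ii)] If $p^{1/2+\varepsilon}\le N\le p$, then $\Lm(\mathcal D,N)\gg(N^2/p)^{1/3}(\log p)^{-2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $I$ be an interval of $N$ integers on which $\mathcal D$ has linear complexity $L$. Put $R=\lfloor N/3\rfloor$, and let $J$ be $I$ with $R$ integers removed from each end. For a positive integer $K<p/10$, define
\begin{align*}
X&=\{x\in J:x\equiv g^{j}\mbox{ for some }-K\le j<0\},\\
Y&=\{y\in J:y\equiv g^{j}\mbox{ for some }0\le j<K\},\\
U&=\{x\in I:x\equiv\pm g^{j}\mbox{ for some }|j|\le2K\},
\end{align*}
with congruences modulo $p$. Let $w(h)$ be the number of pairs $(x,y)\in U^2$ with $y\equiv hx$. We claim that
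\begin{equation}\label{eq:w}
L\ge\frac{N^2}{18p\,w(y_0/x_0)}\qquad\mbox{for all }x_0\in X,\ y_0\in Y.
\end{equation}

Write $h\equiv y_0/x_0\equiv g^k$ with $1\le k<2K$. If $d_x\ne d_{hx}$, then $x\equiv\pm g^{-j}$ for some $1\le j\le k$. Consequently, if $x,y\in I$, $y\equiv hx$ and $d_x\ne d_y$, then $(x,y)\in U^2$. Averaging as in Theorem~\ref{thm:main} gives a residue $z$ and $r\ge(R+1)^2/p\ge N^2/(9p)$ distinct integers $a_i\in[0,R]$ with $b_i=(ha_i-z)\bmod p\in[0,R]$. Consider the matrix
$$
\left(d_{x_0+a_i-a_j}+d_{y_0+b_i-b_j}\right)_{1\le i,j\le r}.
$$
Both indices lie in $I$, and the second is congruent to $h$ times the first. So the matrix has rank at most $2L$ by Lemma~\ref{lem:rank}, and each row contains at most $w(h)$ ones. Its diagonal entries are $d_{x_0}+d_{y_0}=1$. Hence the rows in a basis of the row space together have a one in every column. This gives $r\le2Lw(h)$ and proves~\eqref{eq:w}.

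For (i), take $K=\lceil p^{\varepsilon/2}\rceil$. By Bourgain~\cite[Theorem~2]{Bourgain}, there is $\eta_0=\eta_0(\varepsilon)>0$ such that, for large $p$,
$$
\left|\sum_{j=0}^{K-1}\ee(ag^j/p)\right|\le Kp^{-\eta_0}\qquad\mbox{for }p\nmid a.
$$
Put $\eta=\min\{\eta_0/2,\varepsilon/5\}$. Lemma~\ref{lem:dense} shows that $X$ and $Y$ are nonempty. Since $w(h)\le|U|\le10K$, inequality~\eqref{eq:w} gives $L\ge p^{1-2\eta}/(180K)\ge p^{1-\varepsilon}$.

For (ii), put $Q=N^2/p$ and $K=\lceil pQ^{-1/3}(\log p)^2\rceil$. Let $G\subseteq\F_p^*$ be a union of at most two blocks of consecutive powers of $g$. Its indicator is a combination $\sum_\psi c_\psi\psi$ of multiplicative characters, where
$$
|c_\psi|\le c_{\psi_0}=\frac{|G|}{p-1},\qquad\sum_\psi|c_\psi|^2=\frac{|G|}{p-1},\qquad\sum_\psi|c_\psi|\ll\log p,
$$
and $\psi_0$ is the principal character. We have $KN/p\ge Q^{1/6}\sqrt p(\log p)^2$, so the P\'olya--Vinogradov inequality gives $|X|,|Y|\gg KN/p$.

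Ayyad, Cochrane and Zheng~\cite{ACZ} proved that, for any interval $I$ of $N$ integers,
$$
\frac1{p-1}\sum_{\chi\ne\psi_0}\left|\sum_{x\in I}\chi(x)\right|^4\ll N^2(\log p)^2.
$$
Taking for $G$ the set that defines $U$, we have $\sum_{x\in U}\chi(x)=\sum_\psi c_\psi\sum_{x\in I}\chi\psi(x)$. We separate the term $\psi=\overline\chi$ and apply Minkowski's inequality to the others. This yields
$$
\sum_{h\in\F_p^*}w(h)^2=\frac1{p-1}\sum_\chi\left|\sum_{x\in U}\chi(x)\right|^4\ll\frac{N^4K^3}{p^4}+N^2(\log p)^6.
$$
Since $X,Y\subseteq U$, the sum of $w(y_0/x_0)$ over $X\times Y$ is at most $\sum_hw(h)^2$. Some pair therefore has
$$
w(y_0/x_0)\ll\frac{QK}{p}+\frac{p^2(\log p)^6}{K^2}\ll Q^{2/3}(\log p)^2,
$$
and~\eqref{eq:w} finishes the proof.
\end{proof}

\textbf{Error linear complexity profile}.
Changing at most $K$ of the first $N>K$ terms leaves at least $(N-K)/(K+1)$ consecutive terms untouched. The modified sequence thus has $N$th linear complexity at least $\Lm(\cS,\lceil(N-K)/(K+1)\rceil)$, so each result above also bounds the $K$-error profile. For Hall's sequence, Corollary~\ref{cor:cyc} gives the order $N^2/(K^2p)$ whenever $K\ge1$ and $200K\sqrt p\le N\le p$.

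Table~\ref{tab:compare} compares our results with the earlier bounds known to us.

\begin{table}[htbp]
\centering
\begin{tabular}{|l|l|l|}
\hline
Sequence & Previous bound & New bound\\
 & on $L(\cS,N)$ & on $\Lm(\cS,N)$\\
\hline
Hall's sextic & $(\log T)^2$ \cite{CGGT} & $T$\\
Legendre, $p\equiv\pm1\pmod8$ & $T^{1/2}\log T$ \cite{GW} & $T$\\
Fermat quotient, non-Wieferich & $\log T$ \cite{CGGT} & $T$\\
Two-prime, $p<q<2p$ & $T^{1/2+o(1)}$ \cite{BW,CGGT} & $T$\\
Sidelnikov & $T^{1/2+o(1)}$ \cite{MW,BW} & $T$\\
Logarithm threshold & $\log T$ \cite{CGGT} & $T^{1-o(1)}$\\
\hline
\end{tabular}
\caption{Orders of magnitude of the lower bounds for $N=\lceil\delta T\rceil$, where $\delta>0$ is small and fixed and the period $T$ tends to infinity. The implied constants depend on $\delta$.}
\label{tab:compare}
\end{table}

\section{Conclusions}

A dense group of multipliers carries a lower bound on $L^*(\cS)$ to every sufficiently long segment of $\cS$. Together with its affine variant, this determines the order of magnitude of the linear complexity on any fixed fraction of the period for the first five families in Table~\ref{tab:compare}.

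Several questions remain. We do not obtain the asymptotic value $N/2$ conjectured for the Legendre sequence~\cite{W}, and our bounds are smaller than linear in $N$ when $N=o(T)$. For the logarithm threshold sequence, a factor $T^{o(1)}$ is lost. The method gives nothing for the inversive threshold sequences considered in~\cite{CGGT}, for which we know no suitable symmetry.

\end{document}
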